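\documentclass[a4paper,10pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\numberwithin{equation}{section}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bz}{\bm{z}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{\bfseries Lower bounds for the Szeg\H{o} limit theorem and for the duality
of characteristic polynomials in circular ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider circular ensembles whose pair weight is $|z_i-z_j|^\beta$ times a positive
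analytic function, and whose pair potential has positive Fourier coefficients.
For $\beta=2$ we determine the exponential rate at which the first few power sums
become Gaussian in total variation. It is given by the radius of convergence of an
explicit function built from a dual weight. The convergence is faster than every
exponential exactly when this function is entire.
We also show that, within this class, Matsumoto's duality for averages of
characteristic polynomials holds only for the Jack and Macdonald weights.
For the other weights, apart from those with super-exponential convergence,
we bound from below the error in its two-point case.

\noindent
{\bf MSC-class}: primary 60B20; secondary 47B35, 33D52.\\
{\bf Keywords}: characteristic polynomial, strong Szeg\H{o} limit theorem,
total variation, Macdonald polynomial, Borodin--Okounkov formula.
\end{abstract}

\section{Introduction}

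Two properties of Haar distributed unitary matrices have been extended in many directions.
Averages of products of characteristic polynomials are Schur polynomials of rectangular
shape \cite{BG}, and traces of powers are asymptotically Gaussian by the strong
Szeg\H{o} limit theorem.
Matsumoto \cite{Ma} carried both properties over to the circular ensemble defined by
Macdonald's $(q,t)$-weight.
In this note we ask how small the error in his limit theorem is,
and for which other weights his formula for characteristic polynomials can hold.

Call a sequence $a=(a_k)_{k\ge1}$ of positive numbers {\it admissible} if
$\limsup_k|a_k-\theta|^{1/k}<1$ for some $\theta>0$.
On the torus $\bT^n$ put
$$
\Delta^a(\bz)=\prod_{1\le i<j\le n}|w_a(z_i/z_j)|^2,\qquad
w_a(x)=\exp\Big(-\sum_{k\ge1}\frac{a_k}{k}x^k\Big),
$$
and let $\av{\cdot}_n=\av{\cdot}^a_n$ be the average with density proportional to $\Delta^a$.
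The pair weight is $|z_i-z_j|^{\beta}$, with $\beta=2\theta$, times a positive analytic
function. The {\it Jack weights} $a_k=\theta$ give the circular $\beta$-ensembles.
The {\it Macdonald weights}
$$
a_k=\frac{1-t^k}{1-q^k},\qquad w_a(x)=\frac{(x;q)_\infty}{(tx;q)_\infty}\qquad(-1<q,t<1)
$$
have $\theta=1$. The {\it dual sequence} $b_k=1/a_k$ is again admissible;
for Macdonald weights it is obtained by exchanging $q$ and $t$.
For $f(z)=\sum_{k\ne0}c_kz^k$, the relative error in the Szeg\H{o} limit theorem is
$$
\delta_n(f)=e^{-V(f)}\av{e^{X_f}}_n-1,\qquad
X_f=\sum_{j=1}^nf(z_j),\quad V(f)=\sum_{k\ge1}kb_kc_kc_{-k}.
$$

When $\theta\neq1$, this error has exact order $1/n$ for every non-zero Laurent polynomial $f$
that is real on $\bT$.
When $\theta=1$, it is governed by the radius of convergence $R\in(1,\infty]$ of the Taylor
series of
\begin{equation}\label{eq:E}
E(x)=\frac{1-x}{w_b(x)}=\exp\Big(\sum_{k\ge1}\frac{b_k-1}{k}x^k\Big).
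\end{equation}
Let $p_k=\sum_jz_j^k$. Our first main result, Theorem \ref{thm:TV}, states that for
$\theta=1$ and every fixed $d$,
$$
\limsup_{n\to\infty}\ d_{\mathrm{TV}}\big((p_1,\dots,p_d),\ \text{its Gaussian limit}\big)^{1/n}=1/R.
$$
For a Macdonald weight with $t\ne0,q$, the distance is asymptotic to a positive constant times $|t|^n$.
On the other hand, there is an infinite-dimensional family of weights with super-exponential convergence.
The condition for this is delicate.
For $w_a(x)=\prod_{j\ge0}(1-q^jx)^{\nu^j}$, with $0<q<1$ and $0<\nu<1/q$,
it holds exactly when $\nu$ is an integer.

Our second subject is the duality formula. Put $\Psi(\bz;\eta)=\prod_j(1+\eta z_j)$.
For an admissible sequence $a'$, let $P^{a'}_\lambda$ be the unique polynomial of the form
$m_\lambda+\sum_{\mu<\lambda}u_\mu m_\mu$ that is orthogonal, with respect to $\Delta^{a'}$,
to all $m_\mu$ with $\mu<\lambda$. Here $m_\mu$ is the monomial symmetric polynomial and $<$ is the
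dominance order. By \cite[Theorem 3.1 and \S4.2]{Ma}, the identity
\begin{equation}\label{eq:duality}
\av{\prod_{l=1}^L\Psi(\bz^{-1};\eta_l^{-1})\prod_{k=1}^K\Psi(\bz;\eta_{L+k})}^a_n
=\frac{P^{a'}_{(n^L)}(\eta_1,\dots,\eta_{L+K})}{(\eta_1\cdots\eta_L)^{n}}
\end{equation}
holds for all $n,L,K$ if $a$ is a Jack or Macdonald weight and $a'=b$.
See \cite{Fo} for a survey of such dualities.
We prove that no other admissible pair has this property (Theorem \ref{thm:converse}).
We also measure the failure in the case $L=K=1$ (Theorems \ref{thm:lower} and \ref{thm:upper}).
If $\theta=1$, this case holds with $a'=b$ up to an error $O(r^{-n})$ for every $r<R$.
If $R<\infty$ and $a$ is not a Macdonald weight, no choice of $a'$ gives a better exponent.

For the circular unitary ensemble (CUE), where $a_k=1$, super-exponential convergence
was proved by Johansson \cite{Jo} and refined in \cite{JL,CJL}.
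Those proofs use the fact that the averages are Toeplitz determinants.
For general $a$ with $\theta=1$ we start from an idea of Murthy \cite{Mu}, who averaged the
Borodin--Okounkov formula over a Gaussian symbol and obtained the `giant graviton expansion'
of the partition function as a formal power series.
The function $E$ occurs in his first correction term, and Eniceicu \cite{En} wrote all the terms
as contour integrals. Related expansions with insertions, including ones for the Macdonald weight,
are studied in \cite{GW}.
Our analytic contribution is an estimate of the remainder for fixed couplings of any admissible size,
valid up to the radius $R$ and uniform for test functions of size up to $\varepsilon n$.
The remainder is roughly the square of the first term, and this gap gives the lower bounds.

In \S2 we prove a priori bounds and compute the term of order $1/n$.
The remainder estimate is given in \S3.
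We apply it to rates of convergence in \S4 and to characteristic polynomials in \S5.

\section{Basic properties of admissible weights}

Fix an admissible $a$. The letters $c,C$ denote positive constants that do not depend on $n$.
Test functions $f=\sum_{k\neq 0}c_kz^k$ have no constant term, and `real' means real on $\bT$.
We write $\|f\|_\rho=\sum_k|c_k|\rho^{|k|}$ and $x^+=\max(x,0)$.
Let $\zeta_1,\zeta_2,\dots$ be independent standard complex Gaussian variables,
with expectation $\bE$. We shall use
\begin{equation}\label{eq:gauss}
\bE\exp\big((1-\gamma)|\zeta_k|^2+u\zeta_k+v\overline{\zeta_k}\big)=\gamma^{-1}e^{uv/\gamma}
\qquad(\gamma>0,\ u,v\in\bC).
\end{equation}
Up to a constant factor,
\begin{equation}\label{eq:Y}
\Delta^a(\bz)=e^{Y}\prod_{i<j}|z_i-z_j|^{2\theta},\qquad
Y=\sum_{k\ge1}\frac{g_k}{k}|p_k|^2,\quad g_k=\theta-a_k.
\end{equation}

\begin{lem}\label{lem:apriori}
Let $\tau>1$. For all sufficiently large $n$ and all real Laurent polynomials $f$,
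$$
\av{e^{X_f}}_n\le C\exp\Big(C\sum_{k\ge1}k\tau^k|c_k|^2\Big).
$$
In particular, $p_k/\sqrt{k\tau^k}$ has Gaussian tail bounds, uniformly in $k\geq1$ and in large $n$.
\end{lem}

\begin{proof}
Let $\av{\cdot}^J_n$ be the average for the Jack weight with the same $\theta$, and put $\alpha=1/\theta$.
Let $P_\lambda,Q_\lambda$ be the Jack functions, and let $\epsilon$ be the specialization
$p_k\mapsto\alpha kc_k$.
We have $e^{X_f}=|\exp\sum_{k\geq1}c_kp_k|^2$. The Cauchy identity and the norm formula
\cite[Chapter VI-10]{Mac} therefore give
\begin{equation}\label{eq:jack}
\av{e^{X_f}}_n^J=\sum_{\ell(\lambda)\le n}N_\lambda\,\epsilon(Q_\lambda)\overline{\epsilon(P_\lambda)},
\qquad N_\lambda=\prod_{(i,j)\in\lambda}\Big(1+\frac{1-\alpha}{n-i+\alpha j}\Big).
\end{equation}
All terms are non-negative. Since $1/(n-i+\alpha)$ increases with $i$, its mean over a column of
$\lambda$ is at most $\varepsilon_n:=n^{-1}\sum_{i=1}^n(n-i+\alpha)^{-1}$, and $\varepsilon_n\to0$.
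Hence $N_\lambda\le e^{\varepsilon_n|\lambda|}$. Using the Cauchy identity again, we get
\begin{equation}\label{eq:jackbound}
\av{e^{X_f}}^J_n\le\exp\Big(\alpha\sum_{k\ge1}ke^{k\varepsilon_n}|c_k|^2\Big).
\end{equation}
The second order terms give $\av{|p_k|^2}^J_n\le\alpha ke^{k\varepsilon_n}$. By Jensen's inequality,
\begin{equation}\label{eq:Zlower}
\av{e^Y}_n^J\ge c\qquad\text{for large $n$.}
\end{equation}

We have $\alpha g_k<1$, and $g_k$ decays exponentially. So there is $\kappa>1$ such that
$\kappa\alpha g_k^+e^{k\varepsilon_n}\le1-c$ for all $k$ and all large $n$.
Apply \eqref{eq:jackbound} with $c_k=\sqrt{\kappa g_k^+/k}\,\zeta_k$ for $1\le k\le N$,
take the expectation, and let $N\to\infty$. By \eqref{eq:gauss},
$$
\av{e^{\kappa Y}}^J_n\le\prod_{k\geq1}(1-\kappa\alpha g_k^+e^{k\varepsilon_n})^{-1}\le C.
$$
The lemma now follows from \eqref{eq:Y}, \eqref{eq:jackbound}, \eqref{eq:Zlower} and H\"older's inequality.
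\end{proof}

Estimates of $N_\lambda$ were used for moments of traces in \cite{JM},
and the expansion \eqref{eq:jack} was used for $\beta\le2$ in \cite{Go}.

\begin{prop}\label{prop:loop}
For Laurent polynomials $f$ of any fixed degree, locally uniformly in the coefficients,
$$
\lim_{n\to\infty}n\,\delta_n(f)=(\theta-1)\sum_{k\ge1}k^2b_k^2c_kc_{-k}.
$$
\end{prop}

\begin{proof}
Let $D_j=z_j\partial/\partial z_j$ and $k\ge1$. From \eqref{eq:Y}, with $p_0=n$, we get
\begin{align*}
\sum_jz_j^kD_j\log\Delta^a
&=\theta\sum_{i\ne j}z_j^k\frac{z_j+z_i}{z_j-z_i}+\sum_{l\ge1}g_l(p_{k+l}p_{-l}-p_lp_{k-l})\\
&=(na_k-\theta k)p_k+U_k,
\end{align*}
where
$$
U_k=\sum_{0<l<k}a_lp_lp_{k-l}+\sum_{l\ge1}(a_{k+l}-a_l)p_{k+l}p_{-l}.
$$
The weight is absolutely continuous in each variable, so
$\sum_jD_j(z_j^ke^{X_f}\Delta^a)$ has integral zero. This means that
\begin{equation}\label{eq:loop}
na_k\frac{\partial\delta_n}{\partial c_k}
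=e^{-V(f)}\av{\Big((\theta-1)kp_k-U_k-\sum_{l\ne0,-k}lc_lp_{k+l}\Big)e^{X_f}}_n.
\end{equation}
By Lemma \ref{lem:apriori} with $\tau$ close to $1$, the series on the right is dominated by a
convergent series, uniformly in large $n$ and locally uniformly in $f$.
If $c_k=0$ for all $k>0$, then $\delta_n(f)=0$ by rotation invariance.
Hence $\delta_n(f)=O(1/n)$ locally uniformly.

The degree is arbitrary and $\delta_n$ is holomorphic in the coefficients, so we may differentiate
this estimate. With $\mu_l=|l|b_{|l|}c_{-l}$ we obtain
$$
e^{-V(f)}\av{p_le^{X_f}}_n\to\mu_l,\qquad
e^{-V(f)}\av{p_lp_me^{X_f}}_n\to\mu_l\mu_m\qquad(l,\,m,\,l+m\ne0).
$$
Thus $e^{-V(f)}\av{U_ke^{X_f}}_n$ tends to
$$
\sum_{l\ne0,k}\mathrm{sgn}(l)a_{|l|}\mu_l\mu_{k-l}
=\sum_{l\ne0,k}lc_{-l}\mu_{k-l}=-\sum_{l\ne0,-k}lc_l\mu_{k+l},
$$
and the last two terms in \eqref{eq:loop} cancel in the limit.
Therefore $n\,\partial\delta_n/\partial c_k\to(\theta-1)k^2b_k^2c_{-k}$.
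Integration in the variables $c_k$, $k>0$, and Vitali's theorem give the claim.
\end{proof}

This is the standard loop equation argument; see \cite{BGK} for analytic interactions on the real line.
By differentiating at $f=0$, we see that
\begin{equation}\label{eq:moments}
\lim_{n\to\infty}\av{p_\lambda\overline{p_\mu}}^a_n
=\delta_{\lambda\mu}\prod_{k\geq1}m_k!\,(k/a_k)^{m_k},\qquad\lambda=(1^{m_1}2^{m_2}\cdots).
\end{equation}

\section{Averages with respect to $\Delta^a$ for $\beta=2$}

For every admissible $a$ we put
$$
H(x)=\frac1{w_b(x)}=\exp\Big(\sum_{k\ge1}\frac{b_k}kx^k\Big)=\sum_{k\ge0}h_kx^k.
$$
In this section and the next we assume $\theta=1$.
The function $E$ in \eqref{eq:E} has no zeros in the closed unit disc,
and $H(x)=E(x)/(1-x)$ is meromorphic in $|x|<R$. Define
\begin{align*}
S(x)&=\frac{H(x)H(1/x)}{E(1)^2}=-\frac{x}{(x-1)^2}\,\frac{E(x)E(1/x)}{E(1)^2},\\
M_f(x)&=\int_{\bT}\exp\Big(-\sum_{k\ne0}b_{|k|}\big(x^{|k|/2}-x^{-|k|/2}\big)c_kz^k\Big)\dd z,
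\end{align*}
where $\dd z$ is the normalized Haar measure. The choice of $x^{1/2}$ does not affect $M_f$.
For a function $N$ holomorphic in an annulus $1<|x|<r$, let $[N]_n$ be the coefficient of $x^n$ in
its Laurent expansion there.

\begin{thm}\label{thm:main}
Let $\theta=1$ and $1<r<R$. There are $C,\varepsilon>0$, depending only on $a$ and $r$, such that
$$
\big|\delta_n(f)-[S\,(M_f-1)]_n\big|\le Cr^{-2n}\exp(C\|f\|_{\sqrt r})
$$
for all $n$ and all complex $f$ with $\|f\|_{\sqrt r}\le\varepsilon n$.
\end{thm}

For the proof we recall the formula of Geronimo--Case and Borodin--Okounkov \cite{GC,BO,BW}.
Let $\phi=\sum_{k\ne0}\phi_kz^k$ satisfy $\|\phi\|_\rho<\infty$ for some $\rho>1$. Put
$$
\Lambda_n(\phi)=e^{-\sum_{k\ge1}k\phi_k\phi_{-k}}\av{e^{X_\phi}}_n^{\mathrm{CUE}},\qquad
B_\phi(z)=\exp\sum_{k\ge1}(\phi_{-k}z^{-k}-\phi_kz^k).
$$
The formula states that $\Lambda_n(\phi)=\det(I-\mathcal K)$ on $\ell^2(\{n,n+1,\dots\})$, where
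$$
\mathcal K(i,j)=\sum_{l\ge1}[B_\phi]_{i+l}\,[1/B_\phi]_{-j-l}.
$$
Write these coefficients as contour integrals, sum the geometric series in the Fredholm expansion,
and symmetrize. The result is $\Lambda_n(\phi)=\sum_{m\ge0}(-1)^mT_m(\phi)$, with $T_0=1$ and
\begin{equation}\label{eq:Tm}
T_m(\phi)=\frac1{m!^2}\oint_{|u_i|=\rho}\oint_{|v_i|=1/\rho}
\det\Big(\frac1{u_i-v_j}\Big)^2\prod_{i=1}^m\frac{B_\phi(u_i)}{B_\phi(v_i)}
\Big(\frac{v_i}{u_i}\Big)^n\frac{\dd u_i\,\dd v_i}{(2\pi\ii)^2}.
\end{equation}
By Hadamard's inequality, with $C$ depending only on $\rho$,
\begin{equation}\label{eq:hadamard}
|T_m(\phi)|\le\big(C\rho^{-2n}e^{2\|\phi\|_\rho}\big)^m/m!.
\end{equation}
For real $\phi$ we have $\Lambda_n(\phi)\le1$, by \eqref{eq:jack} with $\alpha=1$.
Writing a general $\phi$ as $\phi'+\ii\phi''$ with $\phi',\phi''$ real, we deduce that
\begin{equation}\label{eq:crude}
|\Lambda_n(\phi)|\le\exp\Big(\sum_{k\ge1}k|\phi''_k|^2\Big).
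\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\|f\|=\|f\|_{\sqrt r}$. Let $\sigma_k$ be a square root, real or imaginary, of $(b_k-1)/k$. Put
$$
\xi(z)=\sum_{k\ge1}\sigma_k(\zeta_kz^k+\overline{\zeta_k}z^{-k}),\qquad
f^*(z)=\sum_{k\ne0}b_{|k|}c_kz^k,\qquad\phi=f^*+\xi.
$$
Fix $\rho\in(1,\sqrt r)$ with $\sum_k|\sigma_k|\rho^k<\infty$.
By Jensen's inequality, $\bE\exp(c\|\xi\|_\rho^2)<\infty$ for some $c>0$.

{\it Step 1: a Gaussian representation.} From \eqref{eq:gauss} with $\gamma=b_k$ we obtain
\begin{multline*}
\bE\exp(\phi_kp_k+\phi_{-k}p_{-k}-k\phi_k\phi_{-k})\\
=a_k\exp\Big(\frac{1-a_k}k|p_k|^2+c_kp_k+c_{-k}p_{-k}-kb_kc_kc_{-k}\Big).
\end{multline*}
For fixed $n$ and $f$, the modulus of the exponential on the left is at most
$\exp((1-b_k)^+|\zeta_k|^2+\varepsilon'_k(1+|\zeta_k|))$ with $\sum_k\varepsilon'_k<\infty$.
The product of these bounds is integrable. We may therefore multiply over $k$ and average over the CUE:
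$$
Z_n(f):=\bE\Lambda_n(\phi)=\Big(\prod_{k\ge1}a_k\Big)e^{-V(f)}\av{e^{X_f+Y}}^{\mathrm{CUE}}_n.
$$
In particular, $Z_n(0)>0$ and $1+\delta_n(f)=Z_n(f)/Z_n(0)$.

{\it Step 2: truncation.} Choose $m_0\geq1$ with $\rho^{m_0}\ge r^2$, and put
$$
W=\Lambda_n(\phi)-\sum_{m\le m_0}(-1)^mT_m(\phi),\qquad
\Omega=\{\|\xi\|_\rho\le\tfrac n4\log\rho\}.
$$
If $\varepsilon$ is small, then $\|f^*\|_\rho\le\frac n4\log\rho$.
On $\Omega$, inequality \eqref{eq:hadamard} then gives $|W|\le C\rho^{-m_0n}\le Cr^{-2n}$.

The complement of $\Omega$ has probability at most $Ce^{-cn^2}$.
Choose $\kappa>1$ with $\kappa^2\sup_k(1-b_k)<1$.
We have $k|\xi_k''|^2=(1-b_k)^+|\zeta_k|^2$, so \eqref{eq:crude} gives
$$
|\Lambda_n(\phi)|\le\exp\Big(\kappa\sum_k(1-b_k)^+|\zeta_k|^2+C\|f\|^2\Big).
$$
Together with \eqref{eq:hadamard}, this shows that $(\bE|W|^\kappa)^{1/\kappa}\le Ce^{C\|f\|^2}$.
By H\"older's inequality, the complement of $\Omega$ contributes at most
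$C\exp(C\varepsilon^2n^2-cn^2)$ to $\bE|W|$. Hence $\bE|W|\le Cr^{-2n}$ if $\varepsilon$ is small.

{\it Step 3: the individual terms.} By \eqref{eq:gauss}, on the contours of \eqref{eq:Tm},
\begin{align*}
\bE\prod_{i=1}^m\frac{B_\xi(u_i)}{B_\xi(v_i)}
&=\exp\Big(-\sum_{k\geq1}\sigma_k^2\sum_{i,j}(u_i^k-v_i^k)(u_j^{-k}-v_j^{-k})\Big)\\
&=\prod_{i,j=1}^m\frac{E(u_i/v_j)E(v_i/u_j)}{E(u_i/u_j)E(v_i/v_j)}.
\end{align*}
So $\bE T_m(\phi)$ is the integral $T_m(f^*)$ with this factor inserted.
Substitute $u_i=s\hat u_i$ and $v_i=\hat v_i/s$, with $\hat u_i,\hat v_i\in\bT$.
In the denominator, $E$ is evaluated only on $\bT$, where it does not vanish.
The integral is thus holomorphic in $1<|s|<\sqrt r$ and continuous up to $|s|=\sqrt r$.
It is invariant under rotations of $s$, hence constant. Taking $s=\sqrt r$, we get
$$
|\bE T_m(\phi)|\le Cr^{-mn}e^{C\|f\|}\qquad(1\le m\le m_0).
$$
For $m=1$, the substitution $x=u_1/v_1$ gives $\bE T_1(\phi)=-[SM_f]_n$. Therefore
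$$
Z_n(f)=1+[SM_f]_n+O(r^{-2n}e^{C\|f\|}),\qquad[SM_f]_n=O(r^{-n}e^{C\|f\|}).
$$
Dividing by the same expansion for $f=0$, where $M_0=1$, we obtain the theorem.
\end{proof}

Step 1 and the integrals in Step 3 are versions, with a source term, of the formulas in \cite{Mu,En}.
The order of Steps 2 and 3 matters. The random symbol is in general singular well inside the circle
$|z|=\sqrt R$, so the contours can be moved only after the expectation has been taken.

\section{Rates of convergence}

\subsection{The Szeg\H{o} limit theorem}

\begin{lem}\label{lem:sing}
Let $R<\infty$, and let $x_0$ be a singular point of $E$ with $|x_0|=R$.
If $N$ is holomorphic on $\bC\setminus\{0\}$ and $N(x_0)\ne0$, then
$\limsup_n|[SN]_n|^{1/n}=1/R$.
\end{lem}

\begin{proof}
The function $SN$ is holomorphic in $1<|x|<R$. If the upper limit were smaller than $1/R$,
it would continue holomorphically across $|x|=R$.
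But $SN/E$ is holomorphic and non-zero near $x_0$, so $E$ would be regular at $x_0$.
\end{proof}

\begin{thm}\label{thm:szego}
Let $\theta=1$, and let $f$ be a Laurent polynomial without constant term. Then
$\limsup_n|\delta_n(f)|^{1/n}\le1/R$.
If $f$ contains both positive and negative powers, then
$$
\limsup_{n\to\infty}|\delta_n(\gamma f)|^{1/n}=1/R
$$
for all $\gamma$ outside a discrete subset of $\bC$.
\end{thm}

\begin{proof}
The upper bound follows from Theorem \ref{thm:main}. For the lower bound we may assume $R<\infty$.
Take $x_0$ as in Lemma \ref{lem:sing}, and take $r<R$ with $r^2>R$.
By Theorem \ref{thm:main} and the lemma, equality holds whenever $M_{\gamma f}(x_0)\ne1$.
Now $M_{\gamma f}(x_0)=\int_\bT e^{\gamma F}\dd z$ for a Laurent polynomial $F$ with the same
exponents as $f$.
If a Laurent polynomial contains both positive and negative powers, one of its positive powers
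has a non-zero constant term \cite{DK}.
Hence the entire function $\gamma\mapsto M_{\gamma f}(x_0)-1$ is not identically zero.
\end{proof}

\subsection{Total variation}

Fix $d\ge1$. Let $G=(\sqrt{kb_k}\,\zeta_k)_{1\le k\le d}$, and let $\mathrm{TV}_n$ be the
total variation distance between the laws of $(p_1,\dots,p_d)$ and $G$.

\begin{thm}\label{thm:TV}
For every admissible $a$ with $\theta=1$ and every $d\ge1$,
$$
\limsup_{n\to\infty}\mathrm{TV}_n^{1/n}=1/R.
$$
In particular, $\mathrm{TV}_n$ decays faster than every exponential if and only if $E$ is entire.
\end{thm}

For $s\in\bC^d=\bR^{2d}$, put $f_s(z)=\mathrm{Re}\sum_{k=1}^d\overline{s_k}z^k$ on $\bT$.
The characteristic functions of $(p_1,\dots,p_d)$ and $G$ are
$$
\chi_n(s)=\av{e^{\ii X_{f_s}}}_n\qquad\text{and}\qquad
\chi(s)=\exp\Big(-\frac14\sum_{k=1}^d kb_k|s_k|^2\Big).
$$
We need the following bound at large frequencies.

\begin{lem}\label{lem:freq}
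For each $\varepsilon\in(0,1)$ there is $c>0$ such that
$\int_{|s|\ge\varepsilon n}|\chi_n(s)|\,\dd s\le e^{-cn^2}$ for large $n$.
\end{lem}

\begin{proof}
Write $z_j=e^{\ii\vartheta_j}$ and $F(\vartheta)=f_s(e^{\ii\vartheta})/|s|$.
The functions $F$ form a compact set of non-constant real trigonometric polynomials.
All constants below are uniform on this set.

The pair weight is $4\sin^2(\omega/2)e^{U(\omega)}$, where $\omega=\vartheta_i-\vartheta_j$ and
$U$ is real analytic and periodic. For small $\eta>0$ we may therefore move the contours by
$\vartheta_j\mapsto\vartheta_j+\ii\eta F'(\vartheta_j)$.
The difference $D=F'(\vartheta_i)-F'(\vartheta_j)$ satisfies $|D|\le C|\sin(\omega/2)|$. Hence
$$
\Big|\sin\frac{\omega+\ii\eta D}2\Big|^2=\sin^2\frac\omega2+\sinh^2\frac{\eta D}2
\le e^{C\eta^2}\sin^2\frac\omega2.
$$
Taylor's formula also gives
$$
\mathrm{Re}\,U(\omega+\ii\eta D)\le U(\omega)+C\eta^2,\qquad
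\mathrm{Im}\,F(\vartheta+\ii\eta F'(\vartheta))\ge\tfrac12\eta F'(\vartheta)^2,
$$
and each Jacobian factor satisfies $|1+\ii\eta F''|\le e^{C\eta^2}$.
For $|s|\ge\varepsilon n$ it follows that
$$
|\chi_n(s)|\le e^{C\eta^2n^2}\av{\exp\Big(-\frac{\eta\varepsilon n}2\sum_jF'(\vartheta_j)^2\Big)}_n
\le C\exp(C\eta^2n^2-c\eta\varepsilon n^2).
$$
In the last step we applied Lemma \ref{lem:apriori} after subtracting the mean of $F'^2$.
Fixing a small $\eta$, we obtain $|\chi_n(s)|\le Ce^{-cn^2}$.
This handles the range $\varepsilon n\le|s|\le e^{An}$ for any fixed $A$.

For larger $|s|$ we write $e^Y=\bE e^{X_\psi}$, where
$\psi=\sum_k\sqrt{g_k/k}\,(\zeta_kz^k+\overline{\zeta_k}z^{-k})$.
As before, $\|\psi\|_\rho$ has Gaussian tails for some $\rho>1$.
By Heine's identity and \eqref{eq:Zlower}, $|\chi_n(s)|$ is at most $C$ times the expected modulus of
the $n\times n$ Toeplitz determinant with symbol $e^{\ii|s|F+\psi}$.
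We have $\sum_{j=1}^{2d}|F^{(j)}|\ge c$ everywhere, by a Vandermonde determinant.
So van der Corput's lemma bounds each entry by $Cn|s|^{-1/(2d)}e^{C\|\psi\|_\rho}$.
Consequently $|\chi_n(s)|\le e^{Cn^2}|s|^{-n/(2d)}$.
If $A$ and $n$ are large, the integral of this bound over $|s|\ge e^{An}$ is at most $e^{-n^2}$.
\end{proof}

The division of frequencies into these ranges, and the use of a change of variables and of a
determinant bound, follow Johansson's treatment of the CUE \cite{Jo}.

\begin{proof}[Proof of Theorem \ref{thm:TV}]
Let $1<r<R$. We have $\chi_n(s)=\chi(s)(1+\delta_n(\ii f_s))$.
Theorem \ref{thm:main} and Lemma \ref{lem:freq} give
\begin{equation}\label{eq:L1}
\int_{\bR^{2d}}\big|\chi_n(s)-\chi(s)-\chi(s)[S(M_{\ii f_s}-1)]_n\big|\,\dd s=O(r^{-2n}),
\end{equation}
where $[S(M_{\ii f_s}-1)]_n=O(r^{-n}e^{C|s|})$.
By Fourier inversion, for large $n$ the two laws have densities which differ uniformly by $O(r^{-n})$.
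By Lemma \ref{lem:apriori}, both laws have mass $O(e^{-cn^2})$ outside the ball of radius $n$.
Thus $\mathrm{TV}_n=O(n^{2d}r^{-n})$.

For the lower bound, let $R<\infty$ and $r^2>R$.
Take the coefficient of $c_1c_{-1}$ in Theorem \ref{thm:main}, using Cauchy's estimate. We get
$$
\av{|p_1|^2}_n-b_1=b_1^2\,[S\cdot(x-1)^2/x]_n+O(r^{-2n}).
$$
By Lemma \ref{lem:sing}, $\limsup_n|\av{|p_1|^2}_n-b_1|^{1/n}=1/R$.
On the other hand, truncation at $|p_1|=n$ gives
$|\av{|p_1|^2}_n-b_1|\le2n^2\,\mathrm{TV}_n+Ce^{-cn^2}$. The theorem follows.
\end{proof}

\subsection{Special cases}

For a Macdonald weight, $E(x)=(qx;t)_\infty/(tx;t)_\infty$.
This is entire if $t=q$ or $t=0$. In all other cases $R=1/|t|$, and we can be more precise.

\begin{cor}\label{cor:mac}
Let $a$ be a Macdonald weight with $t\ne0,q$. For every Laurent polynomial $f$ without constant term
and every $r\in(1,1/|t|)$,
$$
\delta_n(f)=\frac{(q-t)\,t^n}{(1-q)(1-t)}
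\bigg(\int_\bT\exp\Big(-\sum_{k\ne0}\frac{1-q^{|k|}}{t^{|k|/2}}c_kz^k\Big)\dd z-1\bigg)+O(r^{-2n}).
$$
Moreover, for each $d$, the ratio $\mathrm{TV}_n/|t|^n$ has a finite positive limit.
\end{cor}

\begin{proof}
We may assume $r^2>1/|t|$. The only singularity of $S$ in $1<|x|<t^{-2}$ is a simple pole at $1/t$, and
$$
\lim_{x\to1/t}(1-tx)S(x)=\frac{q-t}{(1-q)(1-t)}=:\kappa.
$$
Moving the contour to $|x|=r^2$, we get
$$
[S(M_f-1)]_n=\kappa t^n(M_f(1/t)-1)+O(r^{-2n}e^{C\|f\|_r}).
$$
This proves the first claim.
Let $\varphi$ be the non-zero Schwartz function with Fourier transform $\chi(s)(M_{\ii f_s}(1/t)-1)$.
By \eqref{eq:L1}, the difference of the two densities is $\kappa t^n\varphi+O(r^{-2n})$, uniformly.
Integrating over the ball of radius $n$, we find that
$\mathrm{TV}_n/|t|^n\to\frac12|\kappa|\,\|\varphi\|_{L^1}$.
\end{proof}

\begin{example}
Let $t=q^2\ne0$. Then $w_a(x)=(1-x)(1-qx)$, so the density is a trigonometric polynomial.
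Nevertheless $\mathrm{TV}_n$ has exact order $q^{2n}$.
\end{example}

\begin{example}
If $a_k=1$ for all but finitely many $k$, then $E$ is the exponential of a polynomial.
The convergence is super-exponential, whatever the positive values of the other $a_k$.
\end{example}

\begin{example}
Let $0<q<1$, $0<\nu<1/q$ and $a_k=(1-\nu q^k)^{-1}$. Then
$$
w_a(x)=\prod_{j\ge0}(1-q^jx)^{\nu^j},\qquad E(x)=(1-qx)^\nu.
$$
Hence $\limsup_n\mathrm{TV}_n^{1/n}$ equals $0$ if $\nu$ is an integer, and equals $q$ otherwise.
\end{example}

\section{Averages of characteristic polynomials}

We return to general $\theta>0$. Let $e_k$ be the elementary symmetric polynomials in $\bz$.

\subsection{Two characteristic polynomials}

For $L=K=1$ and $(\eta_1,\eta_2)=(1,y)$, the left-hand side of \eqref{eq:duality} is
$$
A_n(y)=\av{\Psi(\bz^{-1};1)\Psi(\bz;y)}_n=\sum_{k=0}^n\av{|e_k|^2}_ny^k.
$$
The right-hand side is $P_n(y)=P^{a'}_{(n)}(1,y)$.
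The functions $y^{-n/2}P_n(y)$ are the monic orthogonal polynomials in $y^{1/2}+y^{-1/2}$
for an even weight. Therefore there are constants $\gamma_n$ such that
\begin{equation}\label{eq:rec}
P_0=1,\qquad P_1=1+y,\qquad P_{n+1}=(1+y)P_n-\gamma_nyP_{n-1}\quad(n\ge1).
\end{equation}
Our lower bound uses only this recurrence. Let $\|\cdot\|_\infty$ be the maximum norm on $\bT$.

\begin{thm}\label{thm:lower}
Let $a$ be admissible, and let $(P_n)$ be any sequence satisfying \eqref{eq:rec}.
\begin{enumerate}
\item[(i)] If $\theta\ne1$ and $a$ is not a Jack weight, then $\limsup_nn\|A_n-P_n\|_\infty>0$.
\item[(ii)] If $\theta=1$, $R<\infty$ and $a$ is not a Macdonald weight, then
$$
\limsup_{n\to\infty}\|A_n-P_n\|_\infty^{1/n}\ge1/R.
$$
\end{enumerate}
\end{thm}

We first expand $A_n$. Write $A_n(y)/H(y)=1+\sum_{j\ge1}\alpha_{n,j}y^j$.
For $|\eta|<1$ put $y=\eta^2$ and $f(z)=\log(1-\eta z)+\log(1-\eta/z)$.
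Then $\av{e^{X_f}}_n=A_n(y)$ and $e^{V(f)}=H(y)$, so $\delta_n(f)=\sum_j\alpha_{n,j}y^j$.
The coefficient of $y^j$ is unchanged if $f$ is truncated at degree $j$.
Thus Proposition \ref{prop:loop} gives, for fixed $j$,
\begin{equation}\label{eq:alpha1}
\alpha_{n,j}=(\theta-1)b_j^2/n+o(1/n).
\end{equation}
Define polynomials $\ell_j$ by
$$
\frac{H(xy)}{H(y)}=\sum_{j\ge0}\ell_j(x)y^j,
$$
so that $\ell_1(x)=b_1(x-1)$. Suppose that $\theta=1$.
The integrand of $M_f(x)$ is the product of the two series
$\sum_j\ell_j(x)(\eta x^{-1/2}z^{\pm1})^j$. Hence $M_f(x)=\sum_jx^{-j}\ell_j(x)^2y^j$.
Let $1<r<R$ and $r_1>r$. Theorem \ref{thm:main} and Cauchy's estimate on $|y|=1/r_1$ give
\begin{equation}\label{eq:alpha2}
\alpha_{n,j}=[S\,x^{-j}\ell_j^2]_n+O(r^{-2n}r_1^j)\qquad(n\to\infty),
\end{equation}
uniformly in $j\ge1$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $P_n(y)/H(y)=1+\sum_{j\ge1}\pi_{n,j}y^j$, and put $D_{n,j}=\pi_{n,j+1}-\pi_{n-1,j}$.
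Divide \eqref{eq:rec} by $H(y)$. The coefficient of $y$ gives $1-\gamma_n=\pi_{n+1,1}-\pi_{n,1}$.
The coefficient of $y^{j+1}$ then gives
\begin{equation}\label{eq:D}
D_{n+1,j}-D_{n,j}=(\pi_{n+1,1}-\pi_{n,1})\,\pi_{n-1,j}\qquad(j\ge1).
\end{equation}

(i) Suppose that $\|A_n-P_n\|_\infty=o(1/n)$. Then $\pi_{n,j}$ also satisfies \eqref{eq:alpha1}.
So $D_{n,j}\to0$, and the right-hand side of \eqref{eq:D} is $o(n^{-2})$.
Summing from $n$ to infinity, we get $D_{n,j}=o(1/n)$.
Since $\theta\ne1$, this forces $b_{j+1}=b_j$ for all $j$. Thus $a$ is a Jack weight.

(ii) Suppose that the upper limit is less than $1/R$.
Then $\|A_n-P_n\|_\infty=O(r^{-2n})$ for some $r$ with $\sqrt R<r<R$.
For fixed $j$, \eqref{eq:alpha2} gives
$$
\pi_{n,j}=[Sx^{-j}\ell_j^2]_n+O(r^{-2n})=O(r^{-n}).
$$
Summing \eqref{eq:D} as before, we get $D_{n,j}=O(r^{-2n})$. In other words,
$$
\big[S\,x^{-j-1}(\ell_{j+1}^2-x^2\ell_j^2)\big]_n=O(r^{-2n}).
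$$
Let $x_0$ be a singular point of $E$ on $|x|=R$, and put $t=1/x_0$.
By Lemma \ref{lem:sing}, $\ell_{j+1}(x_0)=\pm x_0\ell_j(x_0)$ for every $j\ge1$. Therefore
\begin{equation}\label{eq:signs}
\frac{H(y)}{H(ty)}=\sum_{j\ge0}\ell_j(x_0)t^jy^j=1+b_1(1-t)\sum_{j\ge1}s_jy^j,\qquad s_j\in\{1,-1\}.
\end{equation}

We next show that $t$ is real. The function
$\Pi(y)=(1-y)H(y)/H(ty)=E(y)/H(ty)$ is holomorphic in $|y|<R$.
Its Taylor coefficients $b_1(1-t)(s_j-s_{j-1})$, $j\geq2$, thus tend to zero, so $\Pi$ is a polynomial.
The identity $E(y)=\Pi(y)E(ty)/(1-ty)$ now shows that $x_0$ is the only singular point of $E$ on $|y|=R$.
Since $E$ has real coefficients, $t$ is real.

It follows that $H(y)/H(ty)=\exp\sum_kb_k(1-t^k)y^k/k$ has positive coefficients.
Hence all $s_j$ equal $1$, and \eqref{eq:signs} equals $(1-qy)/(1-y)$ with $q=1-b_1(1-t)$.
Taking logarithms, we get $b_k=(1-q^k)/(1-t^k)$. Finally $|q|<1$, because $b_k\to1$.
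Thus $a$ is a Macdonald weight.
\end{proof}

The exponent in (ii) is attained by the dual weight.

\begin{thm}\label{thm:upper}
Let $\theta=1$ and $P_n(y)=P^b_{(n)}(1,y)$. Then $\limsup_n\|A_n-P_n\|_\infty^{1/n}\le1/R$.
\end{thm}

\begin{proof}
Let $1<r<R$ and $h_\infty=E(1)$. Then $h_k=h_\infty+O(r^{-k})$, and the Taylor coefficients of $1/H$
are absolutely summable. On $|x|=r$ we therefore have, uniformly in $j$ and $k$,
$$
\ell_j(x)=\frac{h_\infty x^j}{H(1/x)}+O(1),\qquad\sum_{j=1}^kh_{k-j}x^j=x^kH(1/x)+O(1).
$$
The first relation gives $Sx^{-j}\ell_j^2=x^jH(x)/H(1/x)+O(1)$.
By \eqref{eq:alpha2} and the second relation, uniformly in $0\le k\le n$,
$$
\av{|e_k|^2}_n=h_k+\sum_{j=1}^kh_{k-j}\alpha_{n,j}=h_k+[x^kH]_n+O(nr^{-2n}r_1^n).
$$
Here $[x^kH]_n=h_{n-k}-h_\infty$, since the expansion is taken in $1<|x|<R$. Now put
$$
\widetilde P_n(y)=H(y)+y^nH(1/y)=h_\infty\sum_{k=0}^ny^k+\sum_{k\ge0}(h_k-h_\infty)(y^k+y^{n-k}).
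$$
Since $r<R$ and $r_1>r$ are arbitrary, we have shown that
$\|A_n-\widetilde P_n\|_\infty=O(r^{-n})$ for every $r\in(1,R)$.

Consider the space $L^2(\bT,|w_b|^2\dd y)$.
The function $\widetilde P_n|w_b|^2=1/H(1/y)+y^n/H(y)$ contains none of the powers $y,\dots,y^{n-1}$.
Since $|e_k|=|e_{n-k}|$, the difference $A_n-P_n$ is a linear combination of the polynomials
$y^k+y^{n-k}$ with $0<k<n$. It is therefore orthogonal to both $P_n$ and $\widetilde P_n$.
Hence its norm is at most that of $A_n-\widetilde P_n$.
As $|w_b|^2\ge c|1-y|^2$, the coefficients of $(1-y)(A_n-P_n)$ are $O(r^{-n})$.
Thus $\|A_n-P_n\|_\infty=O(n^2r^{-n})$.
\end{proof}

\subsection{A converse to the duality formula}

\begin{thm}\label{thm:converse}
Let $a$ and $a'$ be admissible. Identity \eqref{eq:duality} holds for $L=1$ and all $n,K\ge1$
if and only if $a$ is a Jack or Macdonald weight and $a'=b$.
\end{thm}

\begin{proof}
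Sufficiency is Matsumoto's theorem. Conversely, assume \eqref{eq:duality} for $L=1$. Consider
$$
F_n(\eta)=\av{\overline{e_n}\prod_{i}\Psi(\bz;\eta_i)}_n
=\sum_{|\mu|=n}\av{\overline{e_n}\,e_\mu}_n\,m_\mu(\eta).
$$
This is a symmetric function whose restriction to $K+1$ variables is $P^{a'}_{(n)}$, for every $K$.
Let $K\to\infty$ and apply \eqref{eq:moments} to $a'$.
We find that $F_n$ is orthogonal to all $m_\mu$, $\mu\ne(n)$, for the limiting scalar product.
The Cauchy kernel of this scalar product is $\prod_{i,j}\widehat H(\eta_i\eta_j')$, where
$\widehat H=1/w_{a'}=\sum_k\hat h_kx^k$.
So $F_n$ is proportional to the coefficient of $m_{(n)}(\eta')$ in the kernel,
which is the coefficient of $x^n$ in $\prod_i\widehat H(x\eta_i)$.
Restricting to two variables, we get
$$
\av{|e_k|^2}_n=\hat h_k\hat h_{n-k}/\hat h_n.
$$
The left-hand side tends to $h_k$, by \eqref{eq:alpha1}.
The case $k=1$ shows that $\hat h_{n-1}/\hat h_n$ converges, and the limit must be
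the radius of convergence of $\widehat H$, which is $1$.
Hence $\hat h_k=h_k$ for all $k$, that is, $a'=b$.

The polynomials $A_n$ satisfy \eqref{eq:rec}.
By Theorem \ref{thm:lower}, it remains to treat the case $\theta=1$, $R=\infty$.
For $k,l\ge1$ and $N=k+l$, the coefficient of $y^k$ in the recurrence for $A_N$ reads
$$
\frac{h_kh_l}{h_N}=\frac{h_kh_{l-1}+h_{k-1}h_l}{h_{N-1}}-\gamma_{N-1}\frac{h_{k-1}h_{l-1}}{h_{N-2}}.
$$
Put $\omega_k=h_k/h_{k-1}-1$ and multiply by $h_N/(h_{k-1}h_{l-1})$.
We see that $(\omega_k-\omega_N)(\omega_l-\omega_N)$ depends only on $N$. Thus
\begin{equation}\label{eq:omega}
(\omega_k-\omega_N)(\omega_l-\omega_N)=(\omega_1-\omega_N)(\omega_{N-1}-\omega_N).
\end{equation}
The numbers $h_k-h_{k-1}$ are the Taylor coefficients of the entire function $E$, so $|\omega_k|^{1/k}\to0$.

Suppose that $\omega_k\ne0$ for some $k\ge2$.
By \eqref{eq:omega}, the numbers $\omega^*_l=\sup_{j\ge l}|\omega_j|$ satisfy
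$\omega^*_l\le C\omega^*_{l+1}$ for large $l$.
They decay faster than every exponential, so they vanish for large $l$.
We may then take $k\geq 2$ to be the last index with $\omega_k\ne0$.
Equation \eqref{eq:omega} with $l=k$ gives $\omega_k^2=0$, a contradiction.
Hence $E(x)=1-qx$ for some real $q$. Then $b_k=1-q^k$ and $|q|<1$, so $a$ is a Macdonald weight with $t=0$.
\end{proof}

The orthogonal polynomials of the form $\sum_kh_kh_{n-k}y^k$ were classified by
Feldheim \cite{Fe} and Lanzewizky \cite{La}. Kerov \cite{Ke} connected their result with
generalized Hall--Littlewood functions.
The reduction to such polynomials in the last proof follows his idea, and the final step is a special case
of their classification. In Theorem \ref{thm:lower}, by contrast, no such form of $A_n$ is available.

\section{Final comments}

Theorem \ref{thm:lower} shows that the case $L=K=1$ of the duality already singles out the Jack and
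Macdonald weights, except possibly when $\theta=1$ and $R=\infty$.
In that case we needed all values of $K$, and we do not know whether $K=1$ suffices.
We have also not determined the precise super-exponential rate when $R=\infty$.
Finally, only root systems of type A have been treated here.
It would be natural to look for a similar converse to the type BC duality of \cite{Ma},
with the Heckman--Opdam and Koornwinder weights in place of the Jack and Macdonald weights.

\end{document}
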